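\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\M}{\mathcal M}
\newcommand{\tM}{\widetilde{\mathcal M}}

\begin{document}
\title[Monotonicity of ruin probability]{Monotonicity of ruin probability under optimal dividend and reinsurance strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurance company chooses the drift and the positive volatility of its diffusion reserve from a fixed compact menu. It maximizes the expected dividends paid before ruin, discounted at rate $c$. We ask whether a better menu, for instance cheaper reinsurance, can raise the ruin probability once the company has re-optimized. Over any fixed horizon $T$ it can, by an arbitrarily large factor, already in the quadratic model studied by Liang and Yao. We prove that it never can if $T$ is extended by an independent exponential time. A mean of $1/(2c)$ suffices when the company starts at its dividend barrier, and a mean of $1/c$ suffices for every common initial reserve. Both constants are optimal, and in the second case we determine all random horizons with this property. In particular, no reserve-independent surcharge on reinsurance, or restriction of it, increases any positive moment of the time of ruin. For the quadratic model we also obtain the Laplace transform of the time of ruin in closed form.

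\medskip\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60E15, 60J60.

\smallskip\noindent
{\bf Keywords:} Regular-singular stochastic control; Ruin probability; Optimal dividends; Reinsurance; Stochastic dominance.
\end{abstract}
\maketitle

\section{Introduction}

We study the solvency of an insurance company that manages its reinsurance and its dividends for the benefit of its shareholders. The control problem is well understood. Radner and Shepp \cite{RS} (1996) solved it for finitely many pairs of drift and volatility, and H{\o}jgaard and Taksar \cite{HT} (1999) for proportional reinsurance. Dutta and Radner \cite{DR} (1999) considered general sets of pairs and stressed that the optimizing firm is ruined with probability one. Guo, Liu and Zhou \cite{GLZ} (2004) introduced a reinsurer who charges $a(u-p)^2$ when the retention $u$ differs from a preferred level $p$. Liang and Yao \cite{LY} (2010) took up this model with a minimum retention $l>0$. Following Paulsen \cite{Pa} (2003), they measured solvency by the probability of ruin within $T$ years of a dividend payment.

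Theorem 4.1 of \cite{LY} bounds this probability from below. From the form of the bound, Liang and Yao infer that a larger volatility or minimum retention adds risk, and that a larger premium rate or charge $a$ removes it. A lower bound cannot settle such questions, and there is a real obstacle. A company that is offered better terms changes its retention and may hold less capital, so its response may undo the benefit. This is risk compensation in the sense of Peltzman \cite{Pe} (1975). We therefore ask: {\sl for which solvency tests does a better reinsurance market never make the optimizing company less safe?}

We know of no earlier answer. Pestien and Sudderth \cite{PS} (1985) and B\"auerle and Bayraktar \cite{BB} (2014) compare controlled diffusions through the ratio of drift to variance. Their results concern a company that minimizes its ruin probability and do not allow for a barrier that moves with the model. Gerber and Shiu \cite{GS} (2004) computed the Laplace transform of the time of ruin for Brownian motion with a dividend barrier. At the optimal barrier, and at the shareholders' own rate $c$, this transform is $V'(x)/V'(0)$, where $V$ is the optimal return function. The identity persists under risk control, as one sees by differentiating the HJB equation, and we claim no novelty for it. It concerns only one value of the transform. More recently, Avanzi, Wong and Zhu \cite{AWZ} (2026) derived the expected survival time under optimal dividends and compared liquidation regimes numerically, without control of risk. Meng \cite{Me} (2026) showed in a one-period model that extra capital can make an optimizing insurer less safe.

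Here we compare the whole laws of the two times of ruin, for arbitrary compact menus. The order that holds is a stochastic dominance for utilities of bounded absolute risk aversion, a notion due to Meyer \cite{My} (1977). The best bound on the risk aversion is $2c$ at the dividend barrier and $c$ at a general reserve. The proof uses $cV/V'$ as the state variable. In this variable the Laplace transform of the time of ruin is governed by a Riccati equation with a single coefficient, which increases with the menu. The first variation of this equation splits into completely monotone pieces.

Section 2 describes the model, and Section 3 states and interprets the main results. Section 4 finds the law of the time of ruin in the quadratic model, and Section 5 gives two numerical examples. Section 6 lists the lemmas used in Section 7 to prove the main results. The lemmas are proved in the appendix.

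\section{Mathematical model}

A {\sl menu} is a compact set $\M\subset\mathbb R\times(0,\infty)$ of pairs $(m,v)$, a drift and a volatility, whose largest drift $\bar m$ is positive. A strategy consists of a progressively measurable process $(m_t,v_t)\in\M$ and an adapted, nondecreasing, c\`adl\`ag dividend process $L$ whose jumps do not exceed the current reserve. The reserve follows
\[
dR_t=m_t\,dt+v_t\,dW_t-dL_t,\qquad R_{0-}=x>0,
\]
where $W$ is a standard Brownian motion. Weak solutions are allowed. With $\tau=\inf\{t:R_t\le0\}$ and a discount rate $c>0$, the optimal return function is
\[
V(x)=\sup\E\int_{[0,\tau]}e^{-ct}\,dL_t .
\]
The model of \cite{GLZ,LY} corresponds to the {\sl quadratic menu} $\{(m(u),\sigma u):l\le u\le1\}$, where
\begin{equation}\label{quad}
m(u)=\mu_1u-a(u-p)^2=\mu u-au^2-\delta ,
\end{equation}
$\mu=\mu_1+2ap$ and $\delta=ap^2$. For these menus we always assume $0<l<1$, $0\le2a<\mu$ and $2\delta<\mu l$, which is the case treated in \cite{LY}.

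For any menu and $z\ge0$ put
\begin{equation}\label{Gamma}
\Gamma(z)=\max_{(m,v)\in\M}\frac{2(m-z)^+}{v^2},\qquad N(z)=c+z\Gamma(z),\qquad \rho(z)=\frac{\Gamma(z)}{N(z)} .
\end{equation}
Let $\zeta$ solve $\zeta'=N(\zeta)$, $\zeta(0)=0$, and let $b_0=\zeta^{-1}(\bar m)$. By Lemma \ref{Lcontrol} below, the optimal strategy pays out everything above $b_0$. At a reserve $x<b_0$ it uses a pair attaining the maximum in $\Gamma(\zeta(x))$. We write $\tau_x$ for its time of ruin. The law of $\tau_x$ is the same for all $x\ge b_0$, and we then write $\tau_\infty$. Thus $\tau_\infty$ is the remaining lifetime at a dividend date.

Objects attached to a second menu $\tM$ carry a tilde, and $\tilde m$ is its largest drift. We say that $\tM$ is {\sl better} than $\M$, and write $\M\preceq\tM$, if $\Gamma\le\tilde\Gamma$. This means that a company holding $\tM$ has no use for the pairs of $\M$. It holds if $\M\subset\tM$. More generally, it holds if for each $(m,v)\in\M$ there is $(m',v')\in\tM$ with $m'\ge m$ and $v'\le v$. So a quadratic menu improves when $\mu_1$ increases or when one of $a,\sigma,l$ decreases, the others among $\mu_1,a,p,\sigma,l$ being fixed.

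A {\sl horizon} is a random variable $H$ with values in $(0,\infty)$, independent of the reserve. We call $H$ {\sl consistent at the barrier} if
\begin{equation}\label{consb}
\PP[\tilde\tau_\infty\le H]\le\PP[\tau_\infty\le H]\qquad\text{whenever }\M\preceq\tM .
\end{equation}
We call it {\sl consistent at every reserve} if $\PP[\tilde\tau_x\le H]\le\PP[\tau_x\le H]$ whenever $\M\preceq\tM$ and $x>0$. Throughout, $\xi_k$ is an exponential variable of rate $k$, independent of everything else.

\medskip\noindent
{\sl Our purpose is to find the consistent horizons for a given discount rate $c$.}

\section{Main results}

\begin{theorem}\label{T1}
Let $\M\preceq\tM$.

\noindent{\rm(i)} For every $T\ge0$,
\[
\PP[\tilde\tau_\infty\le T+\xi_{2c}]\le\PP[\tau_\infty\le T+\xi_{2c}] .
\]
Moreover $\E\phi(\tau_\infty)\le\E\phi(\tilde\tau_\infty)$ for every $\phi\in C^2[0,\infty)$ with $\phi'\ge0$ and $\phi''+2c\phi'\ge0$.

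\noindent{\rm(ii)} For every $x>0$, both statements hold for $\tau_x$ and $\tilde\tau_x$ with $c$ in place of $2c$.

\noindent{\rm(iii)} Suppose that the two menus contain a common pair $(\bar m,\bar v)$ such that all their pairs satisfy $m\le\bar m$ and $v\le\bar v$. Given $b>0$, let each company raise its barrier to $b$ if it is lower, using $(\bar m,\bar v)$ between the old and the new barrier. Then {\rm(i)} and {\rm(ii)} remain true.
\end{theorem}

\begin{theorem}\label{T2}
{\rm(i)} A horizon is consistent at every reserve if and only if it has the law of $H_0+\xi_c$ for some random variable $H_0\ge0$.

\noindent{\rm(ii)} Every horizon $H_0+\xi_{2c}$ with $H_0\ge0$ is consistent at the barrier. Conversely, if \eqref{consb} holds, even for quadratic menus only, then
\begin{equation}\label{mrl}
\E(H-t)^+\ge\frac1{2c}\,\PP[H>t]\qquad\text{for all }t\ge0 .
\end{equation}
If in addition $H>T$ almost surely, where $T\ge0$, then $\E(H-t)^+\ge\E(T+\xi_{2c}-t)^+$ for all $t\ge0$.

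\noindent{\rm(iii)} For every $T>0$, the ratio $\PP[\tilde\tau_\infty\le T]/\PP[\tau_\infty\le T]$ is unbounded over pairs of quadratic menus $\M\preceq\tM$ that share the values of $\sigma$, $l$ and $m(1)$.
\end{theorem}

In particular, $T+\xi_q$ is consistent at the barrier exactly when $q\le2c$, and at every reserve exactly when $q\le c$. No bounded horizon is consistent in either sense. At the barrier we identify the shortest consistent horizon exceeding $T$ in the stop-loss order, but we do not describe all consistent horizons.

\medskip\noindent
{\bf Economic interpretation of Theorems \ref{T1} and \ref{T2}.}

\smallskip\noindent
(1) Theorem \ref{T1} applies to $t^k$ with $k\geq 1$ (by approximation if $1<k<2$), to $e^{\lambda t}$ with $\lambda>0$, and to $-e^{-qt}$ with $0<q\le c$. So a reserve-independent tax, cap or floor on retention cannot raise the expected lifetime, or any moment of order at least one. The phrase ``positive moment'' in the abstract is to be read as ``moment of positive integer order''; orders between $0$ and $1$ are not covered.

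\smallskip\noindent
(2) For consistent horizons, the conclusions of \cite{LY} about the volatility, the minimum retention and the premium rate are correct. The conclusion about the charge is reversed: with $\mu_1$ and $p$ fixed, raising $a$ never makes the company safer.

\smallskip\noindent
(3) In Theorem \ref{T1}(iii) the common pair is the unreinsured business. For quadratic menus the strategies there are the strategies $\pi_b^*$ of \cite{LY}. So the comparison survives a regulatory dividend level when only the reinsurance terms change.

\smallskip\noindent
(4) A test with a fixed horizon can penalize a company for having cheaper reinsurance. Lemma \ref{Lfamily} shows the mechanism and explains the constant $2c$. In the extreme case, an improvement brings ruin forward by a time $t$ and multiplies its rate by $e^{-2ct}$.

\section{Analysis of risk in the quadratic model}

In \cite{LY} the ruin probability is obtained by solving a parabolic equation numerically, and the coefficients of that equation are defined implicitly. The first result of this section shows that the equation is exactly solvable. For $a=\delta=0$ this reflects the known fact that the optimal reserve is a geometric Brownian motion while the retention is interior \cite{HT}.

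For $m,v>0$ and $0\le z\le m$, put $k=\sqrt{m^2+2cv^2}$ and
\begin{equation}\label{Lambda}
\Lambda(m,v,z)=\int_0^z\frac{v\,du}{cv^2+2u(m-u)}=\frac v{2k}\log\frac{(k+m)(k-m+2z)}{(k-m)(k+m-2z)} .
\end{equation}
Define three drifts and three lengths by
\begin{align*}
\nu_1&=\frac{m(l)}{\sigma l},& d_1&=\Lambda\big(m(l),\sigma l,\tfrac12\mu l-\delta\big),\\
\nu_2&=\frac{\mu^2-4a\delta-2c\sigma^2}{2\mu\sigma},& d_2&=\int_l^1\frac{\mu\sigma\,du}{2c\sigma^2u+(\mu u-2\delta)(\mu-2au)},\\
\nu_3&=\frac{m(1)}{\sigma},& d_3&=\Lambda\big(m(1),\sigma,\tfrac12\mu-a\big),
\end{align*}
and let $d=d_1+d_2+d_3$. For $q>0$ put $\alpha_i=\sqrt{\nu_i^2+2q}-\nu_i$, $\beta_i=\alpha_i+2\nu_i$ and
\begin{equation}\label{Q}
Q_i=\frac{e^{\beta_id_i}}{\alpha_i+\beta_i}\binom{1}{\beta_i}(\alpha_i,\ 1)+\frac{e^{-\alpha_id_i}}{\alpha_i+\beta_i}\binom{1}{-\alpha_i}(\beta_i,\ -1).
\end{equation}

\begin{theorem}\label{T3}
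For a quadratic menu, let $U(\cdot)$ be the optimal retention, $R$ the optimal reserve, and $Y_t=\int_0^{R_t}dx/(\sigma U(x))$. Until ruin, $Y$ is a Brownian motion on $[0,d]$, reflected at $d$, whose drift equals $\nu_1,\nu_2,\nu_3$ on consecutive intervals of lengths $d_1,d_2,d_3$. Moreover
\begin{equation}\label{LT}
\frac1{\E e^{-q\tau_\infty}}=(1,\ 0)\,Q_1Q_2Q_3\binom10,\qquad
\E e^{-c\tau_\infty}=\sqrt l\,e^{-\nu_1d_1-\nu_2d_2-\nu_3d_3}.
\end{equation}
For a barrier $b>b_0$, with retention $1$ on $[b_0,b]$, the first formula holds with $d_3$ increased by $(b-b_0)/\sigma$.
\end{theorem}

\begin{proof}
The ratio $(m(u)-z)/u^2$ is a concave quadratic in $1/u$, maximal at $u=2(z+\delta)/\mu$. So $U$ is the projection of $2(\zeta+\delta)/\mu$ on $[l,1]$, and it is Lipschitz. It\^o's formula gives
\[
dY=\nu\,dt+dW-dL/\sigma,\qquad \nu=\frac{m(U)}{\sigma U}-\frac{\sigma U'}2 .
\]
Where $U=l$ or $U=1$ this drift is $\nu_1$ or $\nu_3$. In between, $\zeta=\mu U/2-\delta$ and $\Gamma(\zeta)=(\mu-2aU)/(\sigma^2U)$, so that
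\[
N(\zeta)=c+\frac{(\mu U-2\delta)(\mu-2aU)}{2\sigma^2U}
=c+\frac{\mu\,m(U)}{\sigma^2U}-\frac{\mu^2-4a\delta}{2\sigma^2}.
\]
Since $U'=2N(\zeta)/\mu$, the terms containing $m(U)$ cancel and $\nu=\nu_2$.

The three lengths are the integrals of $dz/(\sigma UN)$ between the points $0$, $\mu l/2-\delta$, $\mu/2-\delta$ and $m(1)$. The first is $d_1$. The substitutions $z=\mu u/2-\delta$ and $z=m(1)-u$ turn the other two into $d_2$ and $d_3$.

Now $\E e^{-q\tau_\infty}=1/h(0)$, where $h$ is the $C^1$ solution of
\begin{equation}\label{h}
\tfrac12h''+\nu h'=qh,\qquad h(d)=1,\quad h'(d)=0 .
\end{equation}
On the $i$th interval $h$ is a combination of $e^{\alpha_iy}$ and $e^{-\beta_iy}$, and $Q_i$ carries $(h,-h')$ from its upper end to its lower end. This proves the first formula. A higher barrier only lengthens the third interval.

By Lemma \ref{Lriccati}, $\E e^{-c\tau_\infty}=D(\bar m)^{-1/2}$, where $D(z)=\exp(2\int_0^z\rho)$. By Lemma \ref{Lcontrol}, $1/D$ is a scale density in the variable $z$. Since $dz/dy=\sigma UN$ and $N(0)=N(\bar m)=c$, we get $\exp(-2\int_0^d\nu)=1/(lD(\bar m))$. This is the second formula.
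\end{proof}

The second result shows that, with patient shareholders, a fixed horizon ranks companies backwards.

\begin{theorem}\label{T4}
Fix a quadratic menu and $T>0$. As $c\to0$,
\[
\log\PP[\tau_\infty\le T]\sim-\frac{\sigma^2}{8T}\Big(\frac l{m(l)}+\frac1{m(1)}\Big)^2\log^2c .
\]
\end{theorem}

\noindent{\bf Economic interpretation of Theorem \ref{T4}.}
Take two quadratic menus that differ in just one of $\mu_1,a,\sigma$. For all small $c$, the better menu has the strictly larger $T$-year ruin probability at the barrier. By Theorem \ref{T1}, its expected lifetime is nevertheless at least as long.

\begin{proof}
We have $0<\mu l/2-\delta<m(l)$ and $0<\mu/2-a<m(1)$. So \eqref{Lambda} gives $d_i\sim\log(1/c)/(2\nu_i)$ for $i=1,3$. The length $d_2$ stays bounded, and $|\nu_i|\le C$ for $c\le1$. If $W_T\le-d-CT$, ruin occurs by time $T$. If ruin occurs by time $T$, then $W$ falls by at least $d-CT$ after the last visit of $Y$ to $d$. By L\'evy's theorem the largest fall of $W$ on $[0,T]$ has the law of $\max_{[0,T]}|W|$. Hence, for small $c$,
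\[
\PP[W_T\ge d+CT]\le\PP[\tau_\infty\le T]\le4\PP[W_T\ge d-CT],
\]
and $\log\PP[\tau_\infty\le T]\sim-d^2/(2T)$.
\end{proof}

\section{Numerical examples}

The following approximate values are illustrations and are not used in any proof.

\begin{example}
Take the parameters of \cite{LY}: $\mu=2$, $\sigma^2=50$, $l=0.5$, $a=0.1$, $\delta=0.01$, $c=0.05$. Then
\[
(\nu_1,\nu_2,\nu_3)\approx(0.273,-0.035,0.267),\qquad(d_1,d_2,d_3)\approx(1.894,1.132,1.780),
\]
and $\PP[\tau_\infty\le\xi_c]\approx0.273$. If reinsurance is forbidden, this probability rises to about $0.371$.
\end{example}

\begin{example}
Take $c=0.05$ and $\M=\{(s,1)\}$. Here $b_0=\Lambda(s,1,s)$ and
\[
\E\tau_\infty=\frac{e^{2sb_0}-1-2sb_0}{2s^2},\qquad
\E e^{-q\tau_\infty}=\frac{\alpha+\beta}{\alpha e^{\beta b_0}+\beta e^{-\alpha b_0}},
\]
with $\alpha=\sqrt{s^2+2q}-s$ and $\beta=\alpha+2s$. Raising $s$ from $0.5$ to $1$ lowers $b_0$ from $4.19$ to $3.56$ and raises the expected lifetime from about $121$ to $618$ years. Inverting the leading term $(1+\beta/\alpha)e^{-\beta b_0}$ of the transform shows that the one-year ruin probability also rises, from about $0.7\times10^{-5}$ to about $1.8\times10^{-5}$.
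\end{example}

\section{Properties of $V(x)$ and of the time of ruin}

Let $\mathcal G$ be the set of convex Lipschitz functions $\Gamma\ge0$ on $[0,\infty)$ that are positive exactly on some interval $[0,\bar m)$, $0<\bar m<\infty$, and satisfy $\Gamma'(\bar m-)<0$. This set is convex and contains the function \eqref{Gamma} of every menu. For $\Gamma\in\mathcal G$ define $N$ and $\rho$ as in \eqref{Gamma}, and put
\[
D(z)=\exp\Big(2\int_0^z\rho\Big),\qquad n=-\frac{D\,\Gamma'}{N^2}.
\]
Let $Z$ be the diffusion on $[0,\bar m]$ with generator
\begin{equation}\label{gen}
\frac1n(Dh')'=\frac{N^2}{-\Gamma'}\,(h''+2\rho h'),
\end{equation}
reflected at $\bar m$ and stopped at the time $\tau$ when it reaches $0$. Under $\PP_y$ it starts at $y\wedge\bar m$.

\begin{lemma}\label{Lcontrol}
For any menu, $V'(x)=\exp\int_{\zeta(x)}^\infty\rho$ and $V=\zeta V'/c$. The strategy described in Section 2 is optimal, and the law of the optimal reserve up to ruin is unique. The process $\zeta(R_t)$ has the law of $Z$ under $\PP_{\zeta(x)}$.
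\end{lemma}

We use the following standard facts on one-dimensional diffusions; see \cite[Chapter 4]{IM} or \cite[Chapter II]{BS}. For $y>0$ the law of $\tau$ has no atoms, and it is stochastically increasing in $y$. For $q\ge0$, the function $f(y)=\E_ye^{-q\tau}$ solves $(Df')'=qnf$ with $f(0)=1$ and $f'(\bar m)=0$. Let $\psi$ be the solution with $\psi(0)=0$ and $\psi'(0)=1$. Then $D(\psi'f-\psi f')=1$, and
\[
G(y,z)=\psi(y\wedge z)f(y\vee z)
\]
is the $q$-resolvent density, with respect to $n(z)\,dz$, of $Z$ killed at $\tau$. In particular
\begin{equation}\label{mean}
\E_{\bar m}\tau=\int_0^{\bar m}\Big(\int_0^z\frac{du}{D(u)}\Big)n(z)\,dz .
\end{equation}
For $z\le\bar m$ put
\[
I(z)=\int_z^{\bar m}nf,\qquad K(z)=f(\bar m)D(z)\psi'(z).
\]
Then $-Df'=qI$, and the Wronskian identity becomes
\begin{equation}\label{wr}
f(\bar m)=K(z)f(z)+q\,G(\bar m,z)I(z).
\end{equation}

\begin{lemma}\label{Lcm}
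For $y,z\in(0,\bar m]$, the quantities $f(z)$, $I(z)$, $G(y,z)$ and $K(z)$ are completely monotone functions of $q$. If $y\le z$, then
\begin{equation}\label{small}
G(y,z)I(z)\ge(1-2q\,\E_{\bar m}\tau)\,\big[G(y,z)I(z)\big]_{q=0}.
\end{equation}
\end{lemma}

\begin{lemma}\label{Lriccati}
Let $q>0$ and $r=q/c$. Then $f(y)=\exp\{-\int_0^y(r\rho+w)\}$ for all $y\ge0$, where $w$ solves
\begin{equation}\label{ric}
w'=w^2+2(r-1)\rho w+r(r-1)\rho^2,\qquad w=0\text{ on }[\bar m,\infty).
\end{equation}
In particular $f(y)=\exp(-\int_0^y\rho)$ when $q=c$.
\end{lemma}

\begin{lemma}\label{Lvar}
Let $\Gamma\le\tilde\Gamma$ belong to $\mathcal G$. Attach all the above objects to $(1-\theta)\Gamma+\theta\tilde\Gamma$, and let a dot denote $\partial/\partial\theta$. Then $\dot\rho=c(\tilde\Gamma-\Gamma)/N^2\ge0$, and $f(y)$ is $C^1$ in $\theta\in[0,1]$. For $\theta>0$, $q>0$ and $0<y\le\tilde m$,
\begin{equation}\label{var}
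-\frac cq\,\dot f(y)=f(y)\int_0^y\dot\rho\,dz+2(c-q)\int_0^{\tilde m}G(y,z)I(z)\dot\rho(z)\,dz .
\end{equation}
\end{lemma}

The last two lemmas supply the menus used to prove sharpness.

\begin{lemma}\label{Ldelay}
Let $\M$ and $\M^\circ$ be menus, with independent times of ruin $\tau_x$ and $\tau^\circ_\infty$. Let $\epsilon\M^\circ=\{(\epsilon m,\epsilon v):(m,v)\in\M^\circ\}$. As $\epsilon\to0$, the time of ruin of $\M\cup\epsilon\M^\circ$ from the reserve $x>0$ converges in law to $\tau_x+\tau^\circ_\infty$.
\end{lemma}

\begin{lemma}\label{Lfamily}
Fix $\gamma>0$ and $\kappa\in(0,1)$. For $s>0$, the choices
\[
\sigma=1,\qquad l=e^{-\gamma s^2},\qquad m(u)=su+\kappa s(1-u)(u-l)
\]
define a quadratic menu, which improves as $\kappa$ increases. Put $t_\kappa=2\gamma/(1+\kappa)^2$ and $\lambda_s=c^2l/(2s^2)$. Then for every $t>0$
\[
\lim_{s\to\infty}\lambda_s^{-1}\PP[\tau_\infty\le t]=e^{2ct_\kappa}(t-t_\kappa)^+ .
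\]
Moreover $\PP[\tau_\infty\le t]\le C\lambda_st$ for all $t>0$ and all large $s$, where $C$ does not depend on $s$ or $t$.
\end{lemma}

\section{Proof of the main results}

We begin with an exact formula for the effect of an improvement.

\begin{theorem}\label{T5}
Let $\Gamma\le\tilde\Gamma$ belong to $\mathcal G$, and let $0<y\le\tilde m$. In the notation of Lemma \ref{Lvar}, there are finite positive measures $A_y$, $B_y$ and $B^*$ on $[0,\infty)$ with Laplace transforms
\begin{gather*}
\hat A_y=\frac1c\int_0^1\!\!\int_0^{\tilde m}G(y,z)I(z)\dot\rho(z)\,dz\,d\theta,\qquad
\hat B_y=\frac1c\int_0^1\!\!\int_0^yf(y)\dot\rho(z)\,dz\,d\theta,\\
\hat B^*=\frac1c\int_0^1\!\!\int_0^{\tilde m}K(z)f(z)\dot\rho(z)\,dz\,d\theta .
\end{gather*}
If $\phi$, $\phi'$ and $\phi''$ are bounded and continuous on $[0,\infty)$, then
\begin{align}
\tilde\E_y\phi(\tau)-\E_y\phi(\tau)&=\int\phi'\,dB_y+2\int(\phi''+c\phi')\,dA_y,\label{id1}\\
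\tilde\E_{\tilde m}\phi(\tau)-\E_{\tilde m}\phi(\tau)&=\int\phi'\,dB^*+\int(\phi''+2c\phi')\,dA_{\tilde m}.\label{id2}
\end{align}
\end{theorem}

\begin{proof}
The three transforms are completely monotone, by Lemma \ref{Lcm} and $\dot\rho\ge0$. They are bounded, because $f,K\le1$ and because $n$, $1/D$ and $\dot\rho$ are bounded uniformly in $\theta$. Bernstein's theorem gives the measures.

Let $\Delta(t)=\tilde\PP_y[\tau>t]-\PP_y[\tau>t]$. This function is integrable, and its Laplace transform is $-q^{-1}\int_0^1\dot f(y)\,d\theta$. By \eqref{var} this equals $\hat B_y+2(c-q)\hat A_y$. By uniqueness of Laplace transforms,
\[
\Delta=B_y+2cA_y-2A_y'
\]
as distributions on $\mathbb R$ supported in $[0,\infty)$. The left side of \eqref{id1} is $\int\phi'\Delta\,dt$. We may pair the last display with $\phi'$, by truncation and smoothing, since the measures are finite and $\Delta$ is integrable. This gives \eqref{id1}.

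For $y=\tilde m$, identity \eqref{wr} gives $\hat B_{\tilde m}=\hat B^*+q\hat A_{\tilde m}$. Hence $\Delta=B^*+2cA_{\tilde m}-A_{\tilde m}'$, and \eqref{id2} follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) and (ii). In case (i) take $k=2c$ and $y=\tilde m$, and note that $\tilde m\ge\bar m$. In case (ii) take $k=c$ and $y=\zeta(x)\wedge\tilde m$. Put
\[
\phi_T(t)=1-e^{-k(t-T)^+}=\PP[T+\xi_k<t].
\]
Let $\chi$ be a smooth probability density with compact support in $(0,\infty)$. Then $\phi=\int\phi_T\,\chi(T)\,dT$ satisfies $\phi'\ge0$ and $\phi''+k\phi'=k\chi\ge0$. So \eqref{id2} or \eqref{id1} gives $\E_y\phi(\tau)\le\tilde\E_y\phi(\tau)$. Letting $\chi$ concentrate at a point, we get
\[
\E_y\phi_T(\tau)\le\tilde\E_y\phi_T(\tau)\qquad\text{for all }T\ge0 .
\]
In case (i) this is the first assertion. In case (ii) we also use $\zeta(x)\le\tilde\zeta(x)$, which follows from $N\le\tilde N$, and the monotonicity of $\tau$ in the starting point.

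Every $\phi\in C^2[0,\infty)$ can be written as
\[
\phi=\phi(0)+\frac{\phi'(0)}k\,\phi_0+\frac1k\int_0^\infty(\phi''+k\phi')(T)\,\phi_T\,dT .
\]
So the second assertion follows from the first by Tonelli's theorem.

(iii). For $z>\bar m$, redefine both $\Gamma$ and $\tilde\Gamma$ as $2(\bar m-z)/\bar v^2$, and define $N,\rho,\zeta$ accordingly. Put $\bar z=\zeta(b\vee b_0)=\zeta(b)\vee\bar m$. Then $N>0$ on $[0,\bar z]$, since $\zeta$ cannot reach a zero of $N$. The relations \eqref{env} below still hold. So $\zeta(R)$ has generator \eqref{gen} and is reflected at $\bar z$. The same holds for $\tM$, with reflection at $\tilde\zeta(b)\vee\bar m\ge\bar z$.

First reflect both processes, and all the interpolated ones, at $\bar z$. The proofs of Lemmas \ref{Lcm}--\ref{Lvar} and Theorem \ref{T5} apply on $[0,\bar z]$ with one change: the terminal condition in \eqref{ric} becomes $w(\bar z)=-r\rho(\bar z)$. This value does not depend on $\theta$, which is all that the proof of Lemma \ref{Lvar} uses. So the comparisons hold with the common level $\bar z$.

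Raising the starting point and the reflecting level of the second process then makes its time of ruin stochastically larger. For the level, this is because the process reflected at $\bar z$ is obtained from the other by deleting the time spent above $\bar z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The sufficiency statements follow from Theorem \ref{T1} by conditioning on $H_0$.

{\sl Necessity in} (i). Call a bounded nondecreasing function $\phi$ {\sl good} if $\E\phi(\tau_x)\le\E\phi(\tilde\tau_x)$ for all $x>0$ and all $\M\preceq\tM$. If $H$ is consistent at every reserve, then $\phi(t)=\PP[H<t]$ is good.

We first show that translates of good functions are good. The relation $\M\preceq\tM$ is preserved when $\epsilon\M^\circ$ is added to both menus. The limit laws in Lemma \ref{Ldelay} have no atoms, and $\phi$ has at most countably many discontinuities. Hence $\E\phi(\cdot+\tau^\circ_\infty)$ is good. By iteration, so is $\E\phi(\cdot+S)$ for any finite sum $S$ of independent copies of $\tau_\infty^\circ$.

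Take $\M^\circ=\{(s,1)\}$ and let $s\to0$. By \eqref{mean}, $e_s:=\E\tau^\circ_\infty=O(s^2)$. The Markov property gives $\E(\tau_\infty^\circ)^2\le2e_s^2$. So the sum of $\lfloor t/e_s\rfloor$ copies tends to $t$ in probability. Using again that $\tau_x$ and $\tilde\tau_x$ have no atoms, we find that $\phi(\cdot+t)$ is good for every $t>0$. Consequently
\[
\Phi=\int\phi(\cdot+t)\chi(t)\,dt
\]
is good for every nonnegative $\chi\in C_c^\infty(0,\infty)$. All derivatives of $\Phi$ are bounded.

Next take $\M=\{(s,1)\}$ and $\tM=\{(s,1),(2s,2)\}$. Then $\Gamma=\tilde\Gamma$ on $[0,y]$, where $y=2s/3$, and $\Gamma<\tilde\Gamma$ on $(y,2s)$. So $B_y=0$ and $A_y\ne0$, and the reserve $x=\zeta^{-1}(y)$ also satisfies $\tilde\zeta(x)=y$. By \eqref{id1},
\[
\int(\Phi''+c\Phi')\,dA_y\ge0 .
\]
All the interpolated functions are supported in $[0,2s]$ and have Lipschitz constant at most $2$. Hence their means \eqref{mean} are $O(s^2)$ uniformly in $\theta$. Since $\dot\rho$ vanishes on $[0,y]$, inequality \eqref{small} gives $\hat A_y(q)/\hat A_y(0)\to1$ as $s\to0$. Thus $A_y$, normalized to have mass one, converges weakly to the unit mass at $0$. We conclude that
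\[
\int\phi\,(\chi''-c\chi')\,dt=\Phi''(0)+c\Phi'(0)\ge0 .
\]

So $\phi''+c\phi'\ge0$ on $(0,\infty)$ in the sense of distributions. Therefore $F=\phi+\phi'/c$ is a nondecreasing function, and $F\ge\phi\ge0$. As $\phi(0+)=0$,
\[
\phi(t)=\int_0^tce^{-c(t-u)}F(u)\,du .
\]
Letting $t\to\infty$ gives $F(\infty)=1$. Hence the right-continuous version of $F$ is the distribution function of some $H_0\ge0$, and $H$ has the law of $H_0+\xi_c$.

{\sl Necessity in} (ii). We may assume $\E H<\infty$. Put $J(t)=e^{2ct}\E(H-t)^+$. For the menus of Lemma \ref{Lfamily}, dominated convergence gives
\[
\lambda_s^{-1}\PP[\tau_\infty\le H]\to J(t_\kappa).
\]
Since $\lambda_s$ does not depend on $\kappa$, \eqref{consb} shows that $J(t_\kappa)$ is nonincreasing in $\kappa$. So $J$ is nondecreasing on $(\gamma/2,2\gamma)$ for every $\gamma>0$. Being continuous, it is nondecreasing on $[0,\infty)$. Its right derivative is $e^{2ct}\{2c\E(H-t)^+-\PP[H>t]\}$, which proves \eqref{mrl}.

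Now let $H>T$. Then $\E(H-T)\ge1/(2c)$, which gives the last assertion for $t\le T$. For $t\ge T$, the inequality $J(t)\ge J(T)$ gives
\[
\E(H-t)^+\ge\frac{e^{-2c(t-T)}}{2c}=\E(T+\xi_{2c}-t)^+ .
\]

(iii). Apply Lemma \ref{Lfamily} with $\gamma=T$, taking $\kappa=1/4$ for $\M$ and $\kappa=1/2$ for $\tM$. Since $t_{1/2}<T<t_{1/4}$, the ratio tends to infinity with $s$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{Lcontrol}]
The first part is the usual verification argument; compare \cite{RS,GLZ}. Put $g=c^{-1}\zeta\exp\int_\zeta^\infty\rho$. Since $\zeta'=N(\zeta)$ and $N-z\Gamma=c$,
\[
g'=\exp\int_\zeta^\infty\rho,\qquad g''=-\Gamma(\zeta)g' .
\]
So $g\in C^2$, $g(0)=0$, and $g'$ is bounded. Also $g'\ge1$, with equality exactly on $[b_0,\infty)$. For $(m,v)\in\M$,
\[
\tfrac12v^2g''+mg'-cg=g'\,\big[m-\zeta-\tfrac12v^2\Gamma(\zeta)\big]\le0 .
\]
For $x<b_0$ equality holds exactly at the maximizers in \eqref{Gamma}, and for $x>b_0$ it never holds.

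It\^o's formula for $e^{-ct}g(R_t)$ now shows that no strategy returns more than $g(x)$. A strategy returns $g(x)$ exactly when it keeps the reserve in $[0,b_0]$, pays nothing below $b_0$, and uses a maximizer at almost all times before ruin.

At a point $z<\bar m$ where $\Gamma$ is differentiable, the line of a maximizer is tangent to $\Gamma$. So the maximizer is unique and satisfies
\begin{equation}\label{env}
\tfrac12v^2=-1/\Gamma'(z),\qquad m=z+\tfrac12v^2\,\Gamma(z).
\end{equation}
These coefficients are bounded and measurable, and $v$ is bounded away from zero. The reflected equation therefore has a weak solution, unique in law, which spends no time in Lebesgue null sets. Hence $V=g$.

Finally, $\zeta'=N$ is Lipschitz and $\zeta''=(\Gamma+z\Gamma')N$ almost everywhere. By It\^o's formula and \eqref{env}, $\zeta(R)$ has half-variance $-N^2/\Gamma'$ and drift
\[
mN+\tfrac12v^2(\Gamma+z\Gamma')N=-2N\Gamma/\Gamma' .
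\]
This is \eqref{gen}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcm}]
The claim is clear for $f$, and hence for $I$. For an interval $E\subset(0,\bar m]$,
\[
\int_EG(y,u)n(u)\,du=\int_0^\infty e^{-qt}\PP_y[Z_t\in E]\,dt
\]
is completely monotone. Divide by $\int_En$ and let $E$ shrink to $z$. Pointwise limits of completely monotone functions are completely monotone, so the claim holds for $G$.

The Wronskian identity gives $K(\bar m)=1$, and $(D\psi')'=qn\psi$. Therefore
\[
K(z)=1-q\int_z^{\bar m}G(\bar m,u)n(u)\,du=q\int_0^\infty e^{-qt}\,\PP_{\bar m}[Z_t\le z]\,dt .
\]
Two copies of $Z$ can be run independently until they meet, and together afterwards. So $\PP_y[Z_t\le z]$ is nonincreasing in $y$. By the Markov property,
\[
\PP_{\bar m}[Z_{t+u}\le z]=\E_{\bar m}\PP_{Z_u}[Z_t\le z]\ge\PP_{\bar m}[Z_t\le z].
\]
Thus $K(z)$ is the Laplace--Stieltjes transform of a nondecreasing function. This step is an instance of the duality of Siegmund \cite{Si} (1976).

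For \eqref{small}, let the subscript $0$ refer to $q=0$. From $f\ge1-q\E_{\bar m}\tau$ we get $I\ge(1-q\E_{\bar m}\tau)^+I_0$. If $y\le z$, then $G_0(y,u)=\psi_0(y\wedge u)\le G_0(y,z)$ for all $u$. The resolvent equation gives
\[
G_0(y,z)-G(y,z)=q\int G_0(y,u)G(u,z)n(u)\,du\le q\,G_0(y,z)\,\E_{\bar m}\tau .
\]
So $G\ge(1-q\E_{\bar m}\tau)^+G_0$, and we multiply the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lriccati}]
Differentiating $\rho=\Gamma/(c+z\Gamma)$ gives $\rho'+\rho^2=c\Gamma'/N^2$. So the equation for $f$ reads
\[
f''+2\rho f'=-r(\rho'+\rho^2)f\qquad\text{a.e. on }(0,\bar m).
\]
The function $w=-f'/f-r\rho$ is Lipschitz and vanishes on $[\bar m,\infty)$. On $(0,\bar m)$,
\[
w'=-2\rho(w+r\rho)+r(\rho'+\rho^2)+(w+r\rho)^2-r\rho',
\]
which is \eqref{ric}. For $r=1$ the unique solution is $w=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lvar}]
The formula for $\dot\rho$ is immediate. For each $\theta\in[0,1]$, $w$ solves \eqref{ric} on all of $[0,\tilde m]$ with $w(\tilde m)=0$. The right side of \eqref{ric} and its derivatives in $w$ and $\theta$ are continuous. So $w$, and hence $f(y)$, is $C^1$ in $\theta$, and
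\[
\dot w'=2[w+(r-1)\rho]\,\dot w+2(r-1)(w+r\rho)\,\dot\rho,\qquad\dot w(\tilde m)=0 .
\]
Let $\theta>0$, so that the state space is $[0,\tilde m]$. Here $w+r\rho=-f'/f=qI/(Df)$ and $2[w+(r-1)\rho]=-(\log Df^2)'$. Therefore $(Df^2\dot w)'=2(r-1)qfI\dot\rho$, and
\[
\dot w(u)=\frac{2(1-r)q}{D(u)f(u)^2}\int_u^{\tilde m}fI\dot\rho\,dz .
\]
Since $(\psi/f)'=1/(Df^2)$, Fubini's theorem gives
\begin{align*}
f(y)\int_0^y\dot w&=2(1-r)q\int_0^{\tilde m}f(y)f(z)\frac{\psi(y\wedge z)}{f(y\wedge z)}\,I\dot\rho\,dz\\
&=2(1-r)q\int_0^{\tilde m}G(y,z)\,I\dot\rho\,dz .
\end{align*}
Insert this in $-\dot f(y)=f(y)\int_0^y(r\dot\rho+\dot w)$ and divide by $r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Ldelay}]
Let the subscript $\epsilon$ refer to $\M\cup\epsilon\M^\circ$, and fix $q>0$. From \eqref{Gamma},
\[
\rho_\epsilon(z)=\max\{\rho(z),\ \epsilon^{-1}\rho^\circ(z/\epsilon)\}.
\]
On $[\epsilon\bar m^\circ,\infty)$ we have $\rho_\epsilon=\rho$, and hence $w_\epsilon=w$. On $[0,\bar m^\circ]$, the function $u\mapsto\epsilon w_\epsilon(\epsilon u)$ solves the equation in \eqref{ric} with coefficient $\epsilon\rho_\epsilon(\epsilon u)$. This coefficient tends uniformly to $\rho^\circ(u)$, and the terminal value $\epsilon w(\epsilon\bar m^\circ)$ tends to $0$. By continuous dependence, $\epsilon w_\epsilon(\epsilon u)\to w^\circ(u)$ uniformly.

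The functions $\zeta_\epsilon^{-1}(z)=\int_0^z1/N_\epsilon$ and $\zeta^{-1}(z)$ differ by at most $\epsilon\bar m^\circ/c$, so $\zeta_\epsilon(x)\to\zeta(x)>0$. Altogether,
\[
\int_0^{\zeta_\epsilon(x)}(r\rho_\epsilon+w_\epsilon)\to\int_0^{\bar m^\circ}(r\rho^\circ+w^\circ)+\int_0^{\zeta(x)}(r\rho+w).
\]
By Lemma \ref{Lriccati}, the Laplace transforms converge to $\E e^{-q\tau_\infty^\circ}\,\E e^{-q\tau_x}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lfamily}]
The drift has the form \eqref{quad} with $a=\kappa s$, $\delta=al$, $\mu=s+a(1+l)$ and $p=\sqrt l$. Since $\kappa<1$, we have $2a<\mu$ and hence $2\delta<\mu l$. On $[l,1]$ the drift is nondecreasing in $\kappa$. We apply Theorem \ref{T3} and let $s\to\infty$.

{\sl The outer intervals.} Here $\nu_1=\nu_3=s$. By scaling, $d_1=d_3=\Lambda(s,1,\mu/2-a)$. As $\mu-2a\sim(1-\kappa)s$ and $\sqrt{s^2+2c}-s\sim c/s$, formula \eqref{Lambda} gives
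\begin{equation}\label{outer}
e^{2sd_1}=e^{2sd_3}\sim\frac{2s^2}c\cdot\frac{1-\kappa}{1+\kappa}.
\end{equation}

{\sl The middle interval.} The denominator in the integral for $d_2$ is positive on $[l,1]$. It equals $2a\mu(u_+-u)(u-u_-)$, where $0<u_-<l$, $u_+>1$ and
\[
u_+u_-=l,\qquad2a\mu(u_++u_-)=\mu^2+2c+4a^2l .
\]
In particular $u_+\to(1+\kappa)/(2\kappa)$. Integrating and using $u_+u_-=l$, we get
\[
d_2=\frac1{2a(u_+-u_-)}\log\frac{u_+^2(1-u_-)^2}{l\,(u_+-1)^2}.
\]
Also $2\nu_2=(\mu^2-2c-4a^2l)/\mu$. Since $l$ is exponentially small, it follows that $d_2/\nu_2\to t_\kappa$ and
\begin{align*}
2\nu_2d_2&=\Big(1-\frac{4c}{\mu^2}+O(s^{-4})\Big)\Big(\gamma s^2+2\log\frac{1+\kappa}{1-\kappa}+o(1)\Big)\\
&=\log\frac1l+2\log\frac{1+\kappa}{1-\kappa}-2ct_\kappa+o(1).
\end{align*}
Put $\Theta=2(\nu_1d_1+\nu_2d_2+\nu_3d_3)$. With \eqref{outer} we obtain
\begin{equation}\label{Theta}
\frac{e^\Theta}{2s^2}\sim\lambda_s^{-1}e^{-2ct_\kappa}.
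\end{equation}

{\sl The Laplace transform.} Fix $q>0$. All the $\nu_i$ are of order $s$, and $\alpha_i\sim q/\nu_i$. So $\alpha_1d_1=\alpha_3d_3\to0$ and $\alpha_2d_2\to qt_\kappa$. By \eqref{Q} and \eqref{outer}, the first entry of $Q_3\binom10$ is bounded. The second is asymptotic to $(q/s)e^{2sd_3}$, which is of order $s$.

Suppose that $g_2>0$ and $g_1=O(g_2/s)$. Since $\beta_id_i\to\infty$, formula \eqref{Q} gives, entry by entry,
\[
Q_i\binom{g_1}{g_2}\sim g_2\,e^{\beta_id_i}\binom{1/(2\nu_i)}{1}.
\]
The new vector satisfies the same hypothesis. Apply this for $i=2$ and then for $i=1$. By \eqref{LT} and \eqref{Theta},
\[
\frac1{\E e^{-q\tau_\infty}}\sim\frac{q}{2s^2}\,e^{\Theta+qt_\kappa},
\qquad\text{so}\qquad
\lambda_s^{-1}\E e^{-q\tau_\infty}\to e^{2ct_\kappa}\,\frac{e^{-qt_\kappa}}q .
\]
The limit is the Laplace--Stieltjes transform of the continuous function $e^{2ct_\kappa}(t-t_\kappa)^+$. Convergence of the transforms of positive measures for all $q>0$ implies convergence of their distribution functions at continuity points of the limit \cite[XIII.1, Theorem 2a]{Fe}. This proves the limit in the lemma.

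{\sl The uniform bound.} The solution of \eqref{h} satisfies $h\ge1$ and
\[
-h'(y)=2q\int_y^d\exp\Big(2\int_y^u\nu\Big)h(u)\,du .
\]
Integrate in $y$, keeping only $y$ in the first interval and $u$ in the third. By \eqref{outer} and \eqref{Theta}, for all large $s$ and all $q>0$,
\[
h(0)\ge\frac{q\,e^\Theta}{2s^2}\,(1-e^{-2sd_1})^2\ge\frac q{C'\lambda_s}.
\]
Taking $q=1/t$ gives $\PP[\tau_\infty\le t]\le e\,\E e^{-\tau_\infty/t}\le eC'\lambda_st$.
\end{proof}

\end{document}
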